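# Forgetting without Hidden States: Learning Observable Predictive State Representations in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an oracle-free algorithm for learning and controlling partially observable systems that need not have any small latent-state description. Such systems are modeled by predictive state representations (PSRs). Well-conditioned PSRs are known to be learnable from polynomially many episodes, but the known algorithms solve nonconvex likelihood problems and plan over entire histories. We consider *observable* PSRs, in which any difference that a policy eventually sees is partly seen by the same policy within a few steps. We learn them from *polynomially* many episodes in *quasi-polynomial* time, using only linear and dynamic programming.

The result has three parts. (1) Every observable PSR forgets its past at an exponential rate that is independent of its rank and has the optimal dependence on the observability constant. (2) Every well-conditioned PSR can be learned from polynomially many episodes, in time exponential only in the time it takes to forget. (3) Some observable PSRs of size $n$ cannot be approximated to inverse-polynomial accuracy by any POMDP with $n^{o(\log n)}$ states, so the guarantee cannot be obtained by fitting a small POMDP. The class contains observable POMDPs, multi-step decodable POMDPs, and controlled quantum systems under informationally complete monitoring.

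## 1 Introduction

An agent that sees only part of its environment must base its decisions on the history of its actions and observations. There are two standard ways to describe such an environment compactly. A partially observable Markov decision process (POMDP) posits a small set of hidden states. A predictive state representation (PSR) [16, 20] assumes only that predictions about the future span a space of small dimension. The second description is more general, and it refers only to measurable quantities.

The statistical theory of partially observable reinforcement learning now covers PSRs: under a conditioning assumption, polynomially many episodes suffice [6, 15, 21, 24]. That line of work leaves computational efficiency open. The computational theory is about POMDPs. Golowich, Moitra and Rohatgi [11, 12] proved that observable POMDPs admit planning and learning in quasi-polynomial time, and their analysis tracks the posterior over hidden states. We ask whether the hidden states are needed. Three obstacles stand in the way of removing them.

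**Challenge 1: Forgetting without a posterior.** Quasi-polynomial algorithms use only a short window of recent history. For POMDPs, this is justified by the contraction of a divergence between two posteriors. A PSR has no such posterior, and its operators may have negative entries.

**Challenge 2: No reduction to a small POMDP.** One could try to approximate the PSR by a POMDP and learn that instead. We show that this can require superpolynomially many states.

**Challenge 3: Many windows and few episodes.** There are quasi-polynomially many windows, so polynomially many episodes visit almost none of them. Low rank should allow extrapolation. However, products of estimated operators can amplify errors exponentially, and requiring these products to be stable is a nonconvex constraint.

### 1.1 Overview of our results

Let $A$, $O$ and $H$ be the number of actions, the number of observations and the horizon. Observability (Condition 2.2) has a look-ahead $m$ and a constant $\gamma$. In this overview, $m$ is constant and $n=AOH/(\gamma\varepsilon)$, where $\varepsilon$ is the target accuracy.

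- We prove that observable PSRs forget at rate $\exp(-\Omega(\gamma^2L))$ in the window length $L$ (Theorem 3.1). The dependence $\gamma^2$ is optimal.
- We learn a model that is $\varepsilon$-accurate under every policy from $\mathrm{poly}(n)$ episodes in time $n^{O(\gamma^{-2}\log n)}$ (Corollary 4.3). The model gives near-optimal policies for all reward functions. No reachability or mixing assumption is made.
- We construct observable PSRs for which every approximating POMDP, observable or not, has $n^{\Omega(\log n)}$ states (Theorem 5.2). This order of growth is tight.

| | Class | Episodes | Time |
|---|---|---|---|
| [6, 21] | well-conditioned PSRs | polynomial | uses optimization oracles |
| [12] | observable POMDPs | quasi-polynomial | $n^{O(\min\{\gamma^{-4}\log n,\ \gamma^{-2}\log^2n\})}$ |
| This work | observable PSRs | polynomial | $n^{O(\gamma^{-2}\log n)}$ |

### 1.2 Technical contribution

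- **A planar potential for forgetting.** We view the weights that two predictors give to a history as a vector in the plane. While the predictors disagree, observability forces these vectors to spread out, which increases their total length. That length is at most 2. A submultiplicativity property of exterior products then gives exponential decay.
- **A linear program whose dual is an experiment.** We never estimate the PSR operators. Instead, we search for a flow on the tree of short futures that is built from previously measured vectors. A cheap flow gives predictions with computable error bars. If there is no cheap flow, the dual solution specifies an experiment that measures a substantially new vector.

### 1.3 Related works

**Learning PSRs.** Spectral methods such as [14] are efficient, but they require the past to excite every direction of the state space. Likelihood-based methods [6, 15, 21, 24] remove this requirement and use optimization oracles. Our Condition 2.1 is a version of the well-conditioning of Liu, Netrapalli, Szepesvári and Jin [21] and of B-stability [6]. We also use a device from the $\ell_1$ elliptical potential lemma of [21]: a sum of arbitrarily many absolute values of linear functions is converted into a signed average, so that bounds depend only on the dimension. It appears in Appendix B (Step 1) and Appendix C (Step 3).

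**Finite windows.** Observability for POMDPs was introduced in [9]. Window models started from reference distributions, with the references supplied by exploratory policies, come from [11, 12]. Recent work studies quasi-polynomial planning under a decodability assumption [7] and the estimation of window models from one trajectory [17], both for POMDPs. Without observability, short windows still predict well on average, at a polynomial rate [23]. Our outer loop follows the explore-or-stop principle of [18], with a policy cover as in [1].

**Filter stability.** Van Handel [13] showed that observability implies asymptotic stability of classical and quantum filters. Exterior products have been used to study filters in [2] and quantum trajectories in [5], and we borrow that idea.

## 2 Preliminaries

**Notation.** A *word* is a finite sequence of action-observation pairs. We write $|w|$ for the number of pairs in $w$, $wv$ for concatenation, and $\emptyset$ for the empty word. Inequalities between functions on words are pointwise.

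### 2.1 Controlled processes

A *signed process* is a real function $x$ on words with $x(w)=\sum_o x(wao)$ for every word $w$ and action $a$. It is a *process* if also $x\ge0$ and $x(\emptyset)=1$.

The environment is an unknown process $P$, where $P(w)$ is the probability of the observations of $w$ when the actions of $w$ are played. An episode has $H$ steps. By convention, all observations after step $H$ equal a fixed symbol, so the learner can simulate those steps.

The *shift* of $x$ by $w$ is $x_w(v):=x(wv)$. Define
$$V_h:=\operatorname{span}\{P_\tau:|\tau|=h\}.$$
If $x\in V_h$, then $x_w\in V_{h+|w|}$. The *rank* of $P$ is $r:=\max_h\dim V_h$. A PSR is a choice of coordinates for these spaces, together with the matrices of the shifts. We work with the spaces directly.

**Policies and norms.** A policy $\pi$ plays $a$ after history $w$ with probability $\pi(a\mid w)$. Let $\pi(w)$ be the product of the probabilities of the actions in $w$, and let $\pi_w$ be the continuation of $\pi$ after $w$. Any mixture of policies has the same weights $\pi(w)$ as a single policy. Define
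$$\|x\|_{\pi,j}:=\sum_{|w|=j}\pi(w)|x(w)|,\qquad \|x\|_\pi:=\sup_j\|x\|_{\pi,j},\qquad \|x\|:=\max_\pi\|x\|_\pi .$$
The quantity $\|x\|_{\pi,j}$ is nondecreasing in $j$. It equals $x(\emptyset)$ when $x\ge0$. The definitions give
$$\sum_{|w|=j}\pi(w)\|x_w\|_{\pi_w}=\|x\|_\pi,\qquad \sum_o\|x_{ao}\|\le\|x\|,\qquad |x(w)|\le\|x\|. \tag{1}$$

**Learning objective.** An *$L$-window model* is a process $Q$ in which the law of the next observation depends only on the step, the current action and the last $L$ pairs. We want to find one with $\|P-Q\|\le\varepsilon$. This means that the trajectory laws are within total variation $\varepsilon/2$ under every policy.

For any rewards $R_h(a_h,o_h)\in[0,1]$, dynamic programming over windows finds an optimal policy of $Q$. That policy is $H\varepsilon$-optimal in $P$ among all history-dependent policies.

### 2.2 Conditioning and observability

Fix $m\ge1$ and $\gamma\in(0,1]$, and let $\Phi x:=(x(w))_{|w|=m}$.

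**Condition 2.1 (well-conditioned).** For all $h$ and $x\in V_h$, we have $\gamma\|x\|\le\|\Phi x\|_1$.

This condition does not make planning tractable. To see why, take any POMDP and add an action that displays the hidden state and forfeits all further reward. Condition 2.1 then holds with $m=\gamma=1$, and the optimal value is unchanged. The information is available, but a good policy has no reason to collect it. We therefore put the same policy on both sides.

**Condition 2.2 ($(m,\gamma)$-observable).** For all $h$, $x\in V_h$ and policies $\pi$, we have $\gamma\|x\|_\pi\le\|x\|_{\pi,m}$.

Condition 2.2 implies Condition 2.1. Either condition makes $\Phi$ injective on $V_h$, so
$$r\le d:=(AO)^{m+1}.$$

## 3 Observable Processes Forget

For a process $y$ and a signed process $x$, define
$$G_w(y,x):=y(w)\,x_w-x(w)\,y_w .$$
If both are processes that give $w$ positive probability, then $G_w$ is $x(w)y(w)$ times the difference between their conditional predictions after $w$.

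The *forgetting coefficient* $\kappa_L$ is the least number such that
$$\sum_{|w|=L}\pi(w)\sqrt{\|G_w(y,x)\|_{\pi_w}}\ \le\ \kappa_L\sqrt{\|x\|_\pi} \tag{2}$$
for all $h$, all policies $\pi$, all processes $y\in V_h$ and all $x\in V_h$. Allowing $x$ to be signed is what lets us iterate this inequality.

**Theorem 3.1.** *If $P$ is $(m,\gamma)$-observable, then $\kappa_L\le3\cdot2^{-L/L_0}$, where $L_0:=m\lceil768/\gamma^2\rceil$.*

The bound does not involve $r$, $A$, $O$ or $H$. The rate $\gamma^2$ cannot be improved. Consider a fixed hidden bit, reported correctly at each step with probability $(1+\gamma)/2$. This system is $(1,\gamma)$-observable. Taking $x$ and $y$ to be the processes for the two values of the bit gives $\kappa_L\ge\sqrt{2\gamma}\,(1-\gamma^2)^{L/2}$ for $L<H-1$.

The next lemma converts (2) into a bound on prediction error.

**Lemma 3.2.** *Let $y\in V_h$ be a process. Let $x\in V_h$ satisfy $0\le x\le Cy$ and $\|x\|\le1$. Then for every policy $\pi$,*
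$$\sum_{|w|=L,\ y(w)>0}\pi(w)\left\|x_w-\frac{x(w)}{y(w)}\,y_w\right\|\le\sqrt{2C}\,\kappa_L .$$

**Corollary 3.3.** *Every $(m,\gamma)$-observable $P$ of rank $r$ has an $L$-window model $Q$ with $\|P-Q\|\le\varepsilon$ and $L=O(m\gamma^{-2}\log(2rH/\varepsilon))$.*

The proofs are in Appendix A.

## 4 Learning by Linear Programming

The algorithm has an inner routine that predicts short futures and an outer loop that explores. Given $\varepsilon\in(0,1)$ and a window length $1\le L\le H$, set
$$\lambda=\frac{\varepsilon}{12Hd},\quad n_0=\Big\lceil4d\log_2\frac{2d}{\lambda}\Big\rceil,\quad K=Hn_0,\quad \xi=\frac{\gamma\lambda}{40KHd^2},\quad R=4d(L+1).$$
Let $\eta$ be the largest power of $1/2$ that is at most $\gamma\xi/(60d^2R)$.

### 4.1 Local prediction

**Tables.** Let $\Psi x:=(x(w))_{|w|=m+1}\in\mathbb R^d$, and fix an action $a_0$. For $u\in\mathbb R^d$ and $|w|=m$, define
$$(\mathbf S_{ao}u)(w):=u(aow),\qquad(\mathbf Tu)(w):=\sum_ou(wa_0o).$$
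Let $\mu(u)$ be the sum of $u$ over the words whose actions all equal $a_0$. For signed processes,
$$\mathbf S_{ao}\Psi x=\Phi x_{ao},\qquad \mathbf T\Psi x=\Phi x,\qquad \mu(\Psi x)=x(\emptyset),\qquad\|\Phi x\|_1\le\|\Psi x\|_1\le d\|x\|.$$
Each of $\sum_{a,o}\|\mathbf S_{ao}u\|_1$, $\|\mathbf Tu\|_1$ and $|\mu(u)|$ is at most $\|u\|_1$.

**Measurements.** Running a policy $\sigma$ for $h$ steps prepares the process $y=\sum_{|\tau|=h}\sigma(\tau)P_\tau\in V_h$. For a policy $\pi$ and weights $f(w)\in[-1,1]$, consider
$$s=\sum_{|w|=j}\pi(w)f(w)\,y_w\in V_{h+j}.$$
To estimate $s(v)$, run $\sigma$ for $h$ steps, run $\pi$ for $j$ steps to obtain $w$, and play the actions of $v$. Record $f(w)$ if the observations of $v$ occur, and record zero otherwise. The recorded value has mean $s(v)$.

To *measure* $s$ is to estimate each coordinate of $\Psi s$ in this way to accuracy $\eta/(2d)$, and then round it to a multiple of $\eta/(2d)$. An accurate measurement lies in $[-1,1]^d$ and is within $\eta$ of $\Psi s$ in $\ell_1$.

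**Bases.** For each $0\le h\le H$ we keep a $d\times d$ matrix $\mathbf B_h$, initially $\eta\mathbf I$. These matrices persist between calls.

To *offer* a vector $u$ at step $h$, apply the exchange rule of [3]: while some $u'\in\{u,\eta\mathbf e_1,\dots,\eta\mathbf e_d\}$ and some $i$ satisfy $|(\mathbf B_h^{-1}u')_i|>2$, replace column $i$ of $\mathbf B_h$ by $u'$.

> **Algorithm 1: Local$(\sigma,h,\ell)$**, for $1\le\ell\le L$ and $h+\ell\le H$
>
> 1. Measure $y=\sum_{|\tau|=h}\sigma(\tau)P_\tau$, obtaining $\hat y$.
> 2. Let $\mathcal F$ be the set of families $c=(c(w))_{|w|\le\ell}$ in $\mathbb R^d$ for which $\tilde u(w):=\mathbf B_{h+|w|}c(w)$ satisfies
> $$\|\tilde u(\emptyset)-\hat y\|_1\le\eta,\qquad \mathbf T\tilde u(wao)=\mathbf S_{ao}\tilde u(w)\quad(|w|<\ell).$$
> Compute a saddle point $(c;\pi,f)$ of
> $$\min_{c\in\mathcal F}\ \ \max_{\pi,\ f(w)\in[-1,1]^d}\ \sum_{|w|\le\ell}\pi(w)\langle f(w),c(w)\rangle. \tag{3}$$
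> 3. If the value exceeds $R$, then for all $0\le j\le\ell$ and $i\le d$, measure $s_{j,i}:=\sum_{|w|=j}\pi(w)f_i(w)y_w$ and offer the result at step $h+j$. Return to line 2.
> 4. Otherwise, for each $|w|=\ell$, let $\tilde\rho(w)=\eta\|c(w)\|_1$ and $p=\mu(\tilde u(w))$. If $p>0$ and $\|\tilde u(w)\|_1+\tilde\rho(w)\le2dp$, output the *label* $(u(w),\rho(w))=(\tilde u(w),\tilde\rho(w))/p$. If not, output $(\mathbf e,1)$, where $\mathbf e$ is a fixed coordinate vector with $\mu(\mathbf e)=1$.

The weights $(\pi(w))_w$ range over a polytope with one linear constraint per history, the sequence form of [19]. In the variables $\pi(w)f(w)$, problem (3) is bilinear over polyhedra. It is therefore a primal-dual pair of linear programs of size $\mathrm{poly}(d,(AO)^L)$.

**Proposition 4.1.** *Assume Condition 2.1 and that all measurements are accurate. Over all calls together, the value of (3) exceeds $R$ at most $(H+1)d\log_2(d/\eta)$ times. The labels of each call have $\mu(u(w))=1$ and satisfy:*

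*(a) For every $w$, there is $s(w)\in V_{h+\ell}$ with $\|\Psi s(w)-u(w)\|_1\le\rho(w)$.*

*(b) The errors $e(w):=\|y(w)u(w)-\Psi y_w\|_1+y(w)\rho(w)$ obey $\sum_{|w|=\ell}\pi(w)e(w)\le\xi$ for every policy $\pi$.*

Part (a) supplies an error bar for every window, including windows never visited. Part (b) says that the labels are accurate on average when the system is started from $y$.

### 4.2 Algorithm

Write $h^-:=\max\{h-L,0\}$. The *window* after $h$ steps is the word $z$ formed by the last $h-h^-$ pairs. Let $z^{ao}$ be the next window when $a$ is played and $o$ is seen.

Given labels $(u_h,\rho_h)$ for the windows at each step, define
$$b_h(z,a):=\frac1\gamma\min_{q}\Big\{\rho_h(z)+\sum_o\Big(\big\|\mathbf S_{ao}u_h(z)-q(o)\mathbf Tu_{h+1}(z^{ao})\big\|_1+q(o)\rho_{h+1}(z^{ao})\Big)\Big\}, \tag{4}$$
where $q$ ranges over distributions on observations. The minimizers $q_h(\cdot\mid z,a)$ define an $L$-window model $Q$.

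Let $\beta_h:=\min\{1,4b_h\}$. Imagine an alarm that rings with probability $\beta_h(z,a)$ when $a$ is played at window $z$ after $h$ steps. Let $U_Q(\pi)$ and $U_P(\pi)$ be the probabilities that it rings at least once when $\pi$ is run in $Q$ and in $P$, respectively. Dynamic programming maximizes $U_Q$.

> **Algorithm 2: Learning a window model**
>
> Let $\pi^0$ be any fixed deterministic policy. For $k=1,\dots,K$:
>
> 1. Let $\sigma$ draw one of $\pi^0,\dots,\pi^{k-1}$ uniformly and follow it, replacing each action independently with probability $1/(2H)$ by a uniform action.
> 2. Let $u_0(\emptyset)$ be a measurement of $P$, and let $\rho_0(\emptyset)=\eta$. For $h=1,\dots,H$, obtain $(u_h,\rho_h)$ from Local$(\sigma,h^-,h-h^-)$.
> 3. Build $Q$ and $\beta$ from (4). Compute a deterministic window policy $\pi^k$ maximizing $U_Q$.
> 4. If $U_Q(\pi^k)\le\varepsilon/3$, output $Q$ and stop.

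### 4.3 Theoretical guarantees

As usual, we assume that the learner can sample from explicitly given rational distributions.

**Theorem 4.2.** *Assume Condition 2.1, and assume that $\kappa_L\le\xi$ or $L=H$. With probability at least $1-\delta$, Algorithm 2 outputs an $L$-window model $Q$ with $\|P-Q\|\le\varepsilon$. It uses*
$$\frac{\mathrm{poly}(d,H)}{\gamma^4\varepsilon^2}\cdot\mathrm{polylog}\frac{dH}{\gamma\varepsilon\delta}$$
*episodes and $\mathrm{poly}\big((AO)^L,d,H,\gamma^{-1},\varepsilon^{-1},\log\delta^{-1}\big)$ time.*

Thus conditioning determines the number of episodes, and forgetting determines the running time. Choosing $L=\min\{H,\lceil L_0\log_2(3/\xi)\rceil\}$ and applying Theorem 3.1 gives our main result.

**Corollary 4.3.** *Every $(m,\gamma)$-observable PSR can be learned to accuracy $\varepsilon$, with probability at least $1-\delta$, from the number of episodes in Theorem 4.2 and in time*
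$$(AO)^{O\left(m\gamma^{-2}\log\frac{2dH}{\gamma\varepsilon}\right)}\cdot\mathrm{poly}(H,\gamma^{-1},\varepsilon^{-1},\log\delta^{-1}).$$

A PSR given by rational matrices can be simulated in polynomial time, so the corollary also provides a randomized planning algorithm. For constant $\gamma$, polynomial-time planning is impossible under the Exponential Time Hypothesis already for observable POMDPs [11].

## 5 Examples of Observable PSRs

The proofs for this section are in Appendix D.

### 5.1 Classical and quantum subclasses

**Proposition 5.1.**

*(a) Suppose the emission matrices of a POMDP satisfy $\|\mathbb O_h(\nu-\nu')\|_1\ge\gamma\|\nu-\nu'\|_1$ for all state distributions $\nu,\nu'$. Then the POMDP is $(1,\gamma/3)$-observable.*

*(b) Suppose the hidden state of a POMDP is determined by the step and the last $m$ pairs, as in [8]. Then the POMDP is $(m,1)$-observable.*

*(c) Consider a finite-dimensional quantum system, as in [4], in which each action applies a channel followed by an instrument $(\mathcal E_o)_o$. Suppose $\sum_o|\operatorname{tr}\mathcal E_o(X)|\ge\gamma\|X\|_{\rm tr}$ for all Hermitian $X$. Then the system is $(1,\gamma)$-observable.*

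### 5.2 Beyond POMDPs

The next theorem shows that hidden states can be costly even when only an approximate model is wanted. It allows the POMDP to have arbitrary step-dependent kernels $\Pr(o,s'\mid s,a)$.

**Theorem 5.2.** *For all large $k$, there is a $(1,1/6)$-observable process $P$ with $A=2^k$, $O=16k^4+4$ and $H=2k+1$ such that every POMDP $P'$ with $\|P-P'\|\le8^{-k}$ has $2^{\Omega(k^2)}$ hidden states.*

For this family and $\varepsilon=8^{-k}$, Corollary 4.3 uses $2^{O(k)}$ episodes. A bound that grows polynomially with the number of hidden states gives $2^{\Omega(k^2)}$. The theorem is tight, because Corollary 3.3 supplies a window model with $2^{O(k^2)}$ states.

## 6 Conclusion

We showed that a condition stated entirely in terms of observable probabilities implies exponential forgetting. It also allows learning from polynomially many episodes in quasi-polynomial time, even when no small hidden-state model exists. We have not optimized the polynomial in the sample bound, and our algorithm needs a finite observation space. The rate $\gamma^2$ is optimal for forgetting, but we do not claim that the resulting exponent is optimal for running time.

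## Appendix A. Proofs for Forgetting

### A.1 Proof of Theorem 3.1

Fix $h,\pi,y,x$ as in (2). Abbreviate $G_w=G_w(y,x)\in V_{h+|w|}$, and let $\Gamma_L$ be the left side of (2).

**STEP 1. A uniform bound and a composition rule.** Since $\|y_w\|_{\pi_w}=y(w)$ and $|x(w)|\le\|x_w\|_{\pi_w}$, we have
$$\|G_w\|_{\pi_w}\le2y(w)\|x_w\|_{\pi_w}.$$
Cauchy–Schwarz and (1) give $\kappa_L\le\sqrt2$ for every $L$.

If $y(w)=0$, then $y_w=0$, so $G_{wv}=0$ for all $v$. If $y(w)>0$, expanding the definition gives
$$G_{wv}(y,x)=G_v\big(y_w/y(w),\,G_w\big).$$
Here $y_w/y(w)$ is a process in $V_{h+|w|}$. Applying (2) to this pair, with policy $\pi_w$, and summing over $w$ yields
$$\Gamma_{L+L'}\le\kappa_{L'}\Gamma_L,\qquad\text{and hence}\qquad\kappa_{L+L'}\le\kappa_L\kappa_{L'}. \tag{5}$$

**STEP 2. The planar potential.** By homogeneity, assume $\|x\|_\pi\le1$. Define
$$t(w):=\sqrt{y(w)^2+x(w)^2},\qquad F_j:=\sum_{|w|=jm}\pi(w)t(w).$$
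Then $1\le F_j\le2$. Put $p(w):=\|G_w\|_{\pi_w,m}/t(w)$. If $t(w)=0$, then $G_w=0$, and we put $p(w)=0$.

Suppose $t(w)>0$. Rotate the plane so that $(y(w),x(w))$ becomes $(t(w),0)$. The vector $(y(wv),x(wv))$ becomes $(\alpha(v),\,G_w(v)/t(w))$ for some $\alpha(v)$. Since $x$ and $y$ are signed processes,
$$\sum_{|v|=m}\pi_w(v)\alpha(v)=t(w).$$
Apply the triangle inequality to the vectors $\pi_w(v)\big(\alpha(v),|G_w(v)|/t(w)\big)$. This gives
$$\sum_{|v|=m}\pi_w(v)\,t(wv)\ge\sqrt{t(w)^2+p(w)^2},$$
which is trivially true when $t(w)=0$ as well.

Let $p_j:=\sum_{|w|=jm}\pi(w)p(w)$. A second triangle inequality, for the vectors $\pi(w)(t(w),p(w))$, gives $F_{j+1}^2\ge F_j^2+p_j^2$. Therefore $\sum_jp_j^2\le3$.

**STEP 3. Contraction.** Let $J=\lceil768/\gamma^2\rceil$. Some $0\le j<J$ has $p_j\le\sqrt{3/J}\le\gamma/16$. Condition 2.2 gives $\|G_w\|_{\pi_w}\le t(w)p(w)/\gamma$. By Cauchy–Schwarz,
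$$\Gamma_{jm}\le\sqrt{F_jp_j/\gamma}\le1/\sqrt8 .$$
By (5), $\Gamma_{Jm}\le\sqrt2\,\Gamma_{jm}\le1/2$. This holds for all $h,\pi,y,x$, so $\kappa_{L_0}\le1/2$. Using (5) again,
$$\kappa_L\le\sqrt2\cdot2^{-\lfloor L/L_0\rfloor}\le3\cdot2^{-L/L_0}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

Let $D_w=\|G_w(y,x)\|/y(w)$, which is the norm in the statement. We have $D_w\le2x(w)\le2Cy(w)$, so
$$D_w\le\sqrt{2Cy(w)D_w}=\sqrt{2C\|G_w(y,x)\|}.$$
Change $\pi$ after step $L$ so that each $\pi_w$ attains $\|G_w(y,x)\|$. This leaves the weights $\pi(w)$ unchanged, and (2) gives the claim. $\blacksquare$

### A.3 Proof of Corollary 3.3

Among the processes $P_\tau/P(\tau)$ with $|\tau|=h$ and $P(\tau)>0$, choose a basis of $V_h$ with the largest absolute determinant. By Cramer's rule, each of these processes has coefficients in $[-1,1]$ in that basis. The average $y^h$ of the basis therefore satisfies $P_\tau/P(\tau)\le ry^h$.

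Let $Q$ agree with $P$ for the first $L$ steps. For $h\ge L$, set
$$q_h(o\mid z,a)=y^{h-L}(zao)/y^{h-L}(z),$$
with an arbitrary choice if the denominator vanishes.

Condition on the first $h-L$ steps and apply Lemma 3.2. Under any policy run in $P$, the expected $\ell_1$ error of $q_h$ is at most $\sqrt{2r}\kappa_L$. Replacing one conditional law at a time gives $\|P-Q\|\le H\sqrt{2r}\kappa_L$. Now apply Theorem 3.1. $\blacksquare$

## Appendix B. Proof of Proposition 4.1

The bases have three properties.

1. Every column of $\mathbf B_h$ is within $\eta$ in $\ell_1$ of $\Psi s$ for some $s\in V_h$. For a column $\eta\mathbf e_i$, take $s=0$.
2. Initially and after every offer, $\|\mathbf B_h^{-1}\eta\mathbf e_i\|_\infty\le2$ for all $i$. Hence $\|\mathbf B_h^{-1}u\|_\infty\le2\|u\|_1/\eta$ for all $u$.
3. Each replacement more than doubles $|\det\mathbf B_h|$. This quantity starts at $\eta^d$ and never exceeds $d^d$. So $\mathbf B_h$ stays invertible and undergoes at most $d\log_2(d/\eta)$ replacements.

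**STEP 1. A large value forces a replacement.** The true flow $c^\star(w):=\mathbf B_{h+|w|}^{-1}\Psi y_w$ belongs to $\mathcal F$, because $\mathbf T\Psi y_{wao}=\Phi y_{wao}=\mathbf S_{ao}\Psi y_w$. If the value of (3) exceeds $R$, the maximizing pair $(\pi,f)$ therefore satisfies
$$4d(L+1)<\sum_{|w|\le\ell}\pi(w)\langle f(w),c^\star(w)\rangle=\sum_{j=0}^\ell\sum_{i=1}^d\big(\mathbf B_{h+j}^{-1}\Psi s_{j,i}\big)_i .$$
Some term on the right exceeds 4. By property 2, the same coordinate computed from the measurement of $s_{j,i}$ exceeds 2. So line 3 makes at least one replacement. Property 3 now gives the bound on the number of such events.

**STEP 2. A cheap flow is accurate.** Suppose the value is at most $R$. For all $|w|\le\ell$, put $\tilde\rho(w)=\eta\|c(w)\|_1$. Combine the elements supplied by property 1 with coefficients $c(w)$. This gives $\tilde s(w)\in V_{h+|w|}$ with
$$\|\Psi\tilde s(w)-\tilde u(w)\|_1\le\tilde\rho(w).$$

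Fix any policy $\pi$, and define
$$r_j:=\sum_{|w|=j}\pi(w)\tilde\rho(w),\qquad D_j:=\sum_{|w|=j}\pi(w)\|\tilde s(w)-y_w\|.$$
Since $c$ attains the minimum in (3), we have $\sum_jr_j\le\eta R$. Condition 2.1 gives $\gamma D_0\le r_0+\eta$. Together with the flow constraint, it also gives
$$\gamma\|\tilde s(wao)-\tilde s(w)_{ao}\|\le\|\mathbf T\Psi\tilde s(wao)-\mathbf S_{ao}\Psi\tilde s(w)\|_1\le\tilde\rho(wao)+\big\|\mathbf S_{ao}(\Psi\tilde s(w)-\tilde u(w))\big\|_1 .$$
By (1), shifting the error $\tilde s(w)-y_w$ does not increase its total norm. Summing with weights $\pi(wao)$, we obtain $D_{j+1}\le D_j+(r_j+r_{j+1})/\gamma$. Hence $D_\ell\le3R\eta/\gamma$.

For $|w|=\ell$, let $\Delta(w):=\|\tilde u(w)-\Psi y_w\|_1+\tilde\rho(w)$. Then
$$\sum_{|w|=\ell}\pi(w)\Delta(w)\le2r_\ell+dD_\ell\le5dR\eta/\gamma. \tag{6}$$

**STEP 3. Normalization.** In line 4, $|p-y(w)|\le\Delta(w)$.

If the label is obtained by dividing by $p$, take $s(w)=\tilde s(w)/p$. Then (a) holds, and
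$$e(w)\le\Delta(w)+|y(w)-p|\,\big(\|u(w)\|_1+\rho(w)\big)\le(1+2d)\Delta(w).$$

If the label is $(\mathbf e,1)$, take $s(w)=0$, so that (a) holds again. In this case $y(w)\le4\Delta(w)$. Indeed, otherwise we would have $p>\frac34y(w)>0$ and
$$\|\tilde u(w)\|_1+\tilde\rho(w)\le dy(w)+\Delta(w)\le2dp,$$
and line 4 would have divided by $p$. Therefore $e(w)\le(d+2)y(w)\le12d\Delta(w)$.

In both cases $e(w)\le12d\Delta(w)$. By (6), $\sum_w\pi(w)e(w)\le60d^2R\eta/\gamma\le\xi$. $\blacksquare$

## Appendix C. Proof of Theorem 4.2

**Proof outline.** Step 1 shows that the alarm probability bounds the error of the model. Step 2 shows that alarms are rare after the current exploration policy. Step 3 concludes that the algorithm stops, and Step 4 counts resources. Steps 1–3 assume that all measurements are accurate.

In a given round, let $s_h(z)$ and $e_h(z)$ be as in Proposition 4.1. At $h=0$, take $s_0(\emptyset)=P$. Then (a) and (b) hold at $h=0$ as well, since $2\eta\le\xi$.

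**STEP 1. Model error is bounded by the alarm probability.** We claim that every policy satisfies
$$\|P-Q\|_\pi\le3U_Q(\pi)\qquad\text{and}\qquad U_P(\pi)\ge U_Q(\pi)/2. \tag{7}$$

Condition 2.1, part (a) and definition (4) give
$$\sum_o\big\|s_h(z)_{ao}-q_h(o\mid z,a)\,s_{h+1}(z^{ao})\big\|\le b_h(z,a). \tag{8}$$
Let $z_\tau$ be the window of a history $\tau$, and let $g(\tau)$ be the product of the factors $1-\beta$ along $\tau$. Define
$$E_h:=\sum_{|\tau|=h}\pi(\tau)g(\tau)\|P_\tau-Q(\tau)s_h(z_\tau)\|,\qquad \omega_h:=\sum_{|\tau|=h}\sum_a\pi(\tau)\pi(a\mid\tau)g(\tau)Q(\tau)\beta_h(z_\tau,a).$$
Then $E_0=0$ and $\sum_{h<H}\omega_h=U_Q(\pi)$.

Note that $(1-\beta_h)b_h\le\beta_h/4$. By (1) and (8), it follows that $E_{h+1}\le E_h+\omega_h/4$. Hence $E_H\le U_Q(\pi)/4$.

Since $\mu(u_H(z))=1$, we have $|s_H(z)(\emptyset)-1|\le\rho_H(z)$. By (4), we also have $\sum_oq_{H-1}(o\mid z,a)\rho_H(z^{ao})\le b_{H-1}(z,a)$. Evaluating at the empty word therefore gives
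$$W:=\sum_{|\tau|=H}\pi(\tau)g(\tau)|P(\tau)-Q(\tau)|\le E_H+\omega_{H-1}/4\le U_Q(\pi)/2 .$$
Finally, $|U_P(\pi)-U_Q(\pi)|\le W$ and $\|P-Q\|_\pi\le W+U_P(\pi)+U_Q(\pi)$. This proves (7). In particular, any output of the algorithm satisfies $\|P-Q\|\le\varepsilon$.

**STEP 2. Alarms are rare after the exploration policy.** Let $y^h:=\sum_{|\tau|=h}\sigma(\tau)P_\tau$. The policy $\sigma$ plays every action with probability at least $1/(2HA)$. So for every single pair $v$ and every $h<H$,
$$(y^h)_v\le2HA\,y^{h+1}. \tag{9}$$

For $0\le h<H$, define a seminorm on $V_{h^-}$ by
$$N_h(x):=\max_\pi\sum_{|z|=h-h^-}\ \sum_a\pi(z)\pi(a\mid z)\,|x(z)|\,\beta_h(z,a).$$
It satisfies $N_h(x)\le\|x\|$. It is also monotone: $|x|\le x'$ implies $N_h(x)\le N_h(x')$. We claim that
$$N_h(y^{h^-})\le20Hd^2\xi/\gamma=\lambda/(2K). \tag{10}$$

Write $y=y^{h^-}$, $y'=y^{(h+1)^-}$ and $z'=z^{ao}$. Whenever $y(zao)>0$, we have $y'(z')>0$. This follows from (9) if $h\ge L$, and from $y'=y$ and $z'=zao$ if $h<L$.

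For $y(z)>0$, substitute $q(o)=y(zao)/y(z)$ in (4). The triangle inequality gives
$$\gamma\,y(z)b_h(z,a)\le e_h(z)+\sum_{o:\,y(zao)>0}\left(d\,\Big\|y_{zao}-\frac{y(zao)}{y'(z')}y'_{z'}\Big\|+\frac{y(zao)}{y'(z')}\,e_{h+1}(z')\right).$$
Sum this with weights $\pi(z)\pi(a\mid z)$. By part (b), the first term contributes at most $\xi$.

- If $h<L$, the second term vanishes and the third contributes at most $\xi$.
- If $h\ge L$, then $L<H$, so $\kappa_L\le\xi$. Write $zao=vz'$, where $v$ is the first pair. The weight is $\pi(v)\pi_v(z')$, and $\sum_v\pi(v)=O$. By (9) and Lemma 3.2 with $x=y_v$, the second term contributes at most $dO\sqrt{4HA}\,\xi\le2Hd^2\xi$. By (9) and part (b), the third contributes at most $2HAO\xi\le2Hd\xi$.

In both cases the total is at most $5Hd^2\xi$. Since $\beta_h\le4b_h$, claim (10) follows.

**STEP 3. The algorithm stops within $K$ rounds.** We first show that any finite family of nonnegative $x^{(\tau)}\in V_{h^-}$ satisfies
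$$\sum_\tau N_h(x^{(\tau)})\le d\,N_h\Big(\sum_\tau x^{(\tau)}\Big). \tag{11}$$
Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $V_{h^-}/\ker N_h$. We obtain at most $d$ linear functionals $\varphi_i$ with $|\varphi_i|\le N_h\le\sum_i|\varphi_i|$. For each $i$, a suitable choice of signs and monotonicity give
$$\sum_\tau|\varphi_i(x^{(\tau)})|=\varphi_i\Big(\sum_\tau\pm x^{(\tau)}\Big)\le N_h\Big(\sum_\tau x^{(\tau)}\Big).$$
Summing over $i$ proves (11).

Suppose round $k\le K$ does not stop. By (7), $U_P(\pi^k)>\varepsilon/6$. So for some $h$, the expectation of $\beta_h$ under $P$ and $\pi^k$ exceeds $\varepsilon/(6H)$. *Charge* the round to this $h$.

That expectation is at most $\sum_{|\tau|=h^-}N_h(\pi^k(\tau)P_\tau)$. Define $x^j:=\sum_{|\tau|=h^-}\pi^j(\tau)P_\tau$ for each $j$. By (11), the seminorm of round $k$ satisfies
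$$N_h(x^k)>\varepsilon/(6Hd)=2\lambda .$$

Let $\mathcal B$ be the unit ball of $(V_{h^-},\|\cdot\|)$. Consider the Minkowski sum
$$Z:=\lambda\mathcal B+\sum_j[-x^j,x^j],$$
where $j$ ranges over the earlier rounds charged to $h$. Since $(1-1/(2H))^H\ge1/2$, the definition of $\sigma$ gives $\sum_{j<k}x^j\le2Ky^{h^-}$. By monotonicity and (10), $N_h\le2\lambda$ on $Z$.

It follows that $Z+x^k$ and $Z-x^k$ are disjoint. Both lie in $Z+[-x^k,x^k]$, so each charge at least doubles the volume of $Z$. After $n_0$ charges, $Z\subseteq(\lambda+n_0)\mathcal B$, which would force
$$2^{n_0}\le(1+n_0/\lambda)^d .$$
Put $t=\log_2(2d/\lambda)\ge1$. Then $4dt\le n_0\le5dt$ and $1+n_0/\lambda\le3t2^t\le2^{3t}$, so this inequality is false. Hence each $h$ is charged fewer than $n_0$ times, and some round $k\le K=Hn_0$ stops.

**STEP 4. Episodes and time.** As long as the measurements are accurate, Proposition 4.1 bounds their number by
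$$M:=K(H+1)+(H+1)(L+1)d^2\log_2(d/\eta).$$
Use $O(d^3\eta^{-2}\log(dM/\delta))$ fresh episodes for each measurement. By Hoeffding's inequality, applied conditionally on the past, and a union bound, the first $M$ measurements are all accurate with probability at least $1-\delta$. Since $L\le H$, we have
$$\eta^{-1}\le\mathrm{poly}(d,H)\,\gamma^{-2}\varepsilon^{-1}\log(2dH/\varepsilon),$$
which gives the episode bound.

At most $M$ programs (3) are solved. Their coefficients have $O(\log(d/\eta))$ bits, because measurements are rounded. The programs (4) and the dynamic program have size polynomial in $d$, $H$ and $(AO)^L$. Only the rounded bases and the deterministic policies pass from one round to the next, so bit lengths do not compound across rounds. This gives the time bound. $\blacksquare$

## Appendix D. Proofs for the Examples

For $m=1$, Condition 2.2 follows by averaging over the first action once we show that
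$$\gamma\sum_o\|x_{ao}\|\le\sum_o|x(ao)|\qquad\text{for all }a\text{ and }x\in V_h. \tag{12}$$
This is automatic for $h\ge H-1$.

### D.1 Proof of Proposition 5.1

(a) Each $x\in V_h$ is generated by a signed vector on the hidden states. Let $\nu$ be its image under the transition for action $a$, and let $\mathbb O$ be the next emission matrix. Then $\sum_o\|x_{ao}\|\le\|\nu\|_1$ and $\sum_o|x(ao)|=\|\mathbb O\nu\|_1$.

Write $\nu=\nu_0+t\nu_1$, where $\nu_0$ has total mass zero and $\nu_1$ is a distribution. Then $|t|\le\|\mathbb O\nu\|_1$ and $\gamma\|\nu_0\|_1\le\|\mathbb O\nu\|_1+|t|$. So $\|\nu\|_1\le3\|\mathbb O\nu\|_1/\gamma$, which gives (12) with constant $\gamma/3$.

(b) Fix $h$ and $|w|=m$. There is a process $F$, depending only on $h$ and $w$, such that $P_{\tau w}=P(\tau w)F$ for all $|\tau|=h$. By linearity, $x_w=x(w)F$ for all $x\in V_h$. Then (1) gives $\|x\|_\pi=\|x\|_{\pi,m}$.

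(c) Each $x\in V_h$ is generated by a Hermitian matrix. Let $X$ be its image under the channel for action $a$. Splitting $X$ into its positive and negative parts gives $\sum_o\|x_{ao}\|\le\|X\|_{\rm tr}$. Since $x(ao)=\operatorname{tr}\mathcal E_o(X)$, inequality (12) follows. $\blacksquare$

### D.2 Proof of Theorem 5.2

We use the matrix $(1-\langle\mathbf a,\mathbf b\rangle)^2$, as in [10], and the following result.

**Razborov's lemma [22].** *There are constants $c_1,c_2\in(0,1]$ such that the following holds for all large $N$. There are distributions $\mathcal D_0$ and $\mathcal D_1$ on pairs $(\mathbf a,\mathbf b)\in\{0,1\}^N\times\{0,1\}^N$, supported on $\langle\mathbf a,\mathbf b\rangle=0$ and $\langle\mathbf a,\mathbf b\rangle=1$ respectively, such that for all $X,Y\subseteq\{0,1\}^N$,*
$$\mathcal D_1(X\times Y)\ge c_1\mathcal D_0(X\times Y)-2^{-c_2N}.$$

By averaging over level sets, the inequality extends from indicators of rectangles to products of two $[0,1]$-valued functions.

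**Construction.** Let $N=k^2$, and let the actions be the strings in $\{0,1\}^k$. The first $k$ actions spell $\mathbf a\in\{0,1\}^N$, and the next $k$ spell $\mathbf b$.

A register holds independent uniform indices $i,j\in[N]$ and four bits, initially zero. The bits record $\mathbf a_i,\mathbf a_j,\mathbf b_i,\mathbf b_j$ as these are supplied. After each of the first $2k$ actions, a live system does one of two things, each with probability $1/2$:

- It displays the register and dies. All later observations are $\dagger$.
- It displays $\bot$ and stays alive.

At step $2k+1$, a live system displays $1$ with weight
$$\phi=(1-N\mathbf a_i\mathbf b_i)(1-N\mathbf a_j\mathbf b_j)/N^2\in[-1,1],$$
and displays $0$ with weight $1-\phi$. Define $P$ by multiplying weights and averaging over $(i,j)$.

The weight $\phi$ can be negative. However, a live history carries no information about $(i,j)$, and
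$$\mathbb E_{i,j}\,\phi=(1-\langle\mathbf a,\mathbf b\rangle)^2/N^2\in[0,1].$$
So $P$ is a process.

**Observability.** For $h<2k$, each $x\in V_h$ is generated by a signed vector on the register values and the dead state. Let $\nu$ be this vector after action $a$ is recorded. All weights before the last step are probabilities, and $|\phi|+|1-\phi|\le3$. Hence $\sum_o\|x_{ao}\|\le3\|\nu\|_1$.

The displayed registers and $\dagger$ are distinct observations, so $\sum_o|x(ao)|\ge\|\nu\|_1/2$. Thus (12) holds with $\gamma=1/6$.

**Lower bound.** Let $P'$ be a POMDP with $S$ states and $\|P-P'\|\le\varepsilon:=8^{-k}$. Let $F(\mathbf a,\mathbf b)$ be its probability of displaying $\bot^{2k}1$ under the actions $\mathbf a,\mathbf b$ and a fixed last action. Conditioning on the hidden state after step $k$ gives
$$F(\mathbf a,\mathbf b)=\sum_{s=1}^Sf_s(\mathbf a)g_s(\mathbf b),\qquad f_s,g_s\in[0,1].$$

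Under $P$, the same event has probability $p\,(1-\langle\mathbf a,\mathbf b\rangle)^2$, where $p=4^{-k}N^{-2}$. Hence $\mathbb E_{\mathcal D_1}F\le\varepsilon$ and $\mathbb E_{\mathcal D_0}F\ge p-\varepsilon$. Applying Razborov's lemma to each of the $S$ terms gives
$$\varepsilon\ge c_1(p-\varepsilon)-S\,2^{-c_2N}.$$
For large $k$ we have $\varepsilon\le c_1p/4$. Therefore $S\ge(c_1p/2)\,2^{c_2k^2}=2^{\Omega(k^2)}$. $\blacksquare$
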